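# Optimal V-robustness without Symmetry

Claude

*Autonomous unpublished manuscript*

**Summary.** At the normal model, Huber estimators are known to minimize the asymptotic variance among M-estimators with an odd score and a given change-of-variance sensitivity. We drop oddness and allow asymmetric contamination. The Huber estimators remain the only solutions at every smooth, symmetric, strictly log-concave density for which the variance of the sample quantiles increases away from the median. At densities proportional to $\exp(-|x|^p)$, $p>1$, they are optimal for all bounds exactly when $p\le2$. At any smooth positive density a solution exists, and we give necessary conditions on its form. Among nondecreasing scores, and for a class of models including the logarithm of normal or Student scale, the solutions are truncated rational functions of the likelihood score. For normal scale they are never of Huber's type.

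## 1. Introduction and Definitions

The estimators of Huber (1964) solve two infinitesimal problems at the normal distribution. They are the most efficient under a bound on the influence curve (Hampel, 1968), and also under an upper bound on the change-of-variance curve, or CVC (Rousseeuw, 1981, Theorem 2). The second property is called optimal V-robustness. The theory was extended to redescending estimators by Hampel, Rousseeuw and Ronchetti (1981), to discontinuous scores by Rousseeuw (1982), and to regression by Ronchetti and Rousseeuw (1985); see also Hampel et al. (1986, Sect. 2.5). These optimality results rest on symmetric errors and odd scores.

Without symmetry, contamination moves the estimator, and this adds a term to the CVC. Genton and Rousseeuw (1995) computed that term for scale estimators and proved, for a class of them, that V-robustness still implies B-robustness. The term depends nonlinearly on the whole score. To our knowledge the extremal problem has not been solved in its presence, even at the normal location model.

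Sect. 2 gives a sharp inequality between the two kinds of sensitivity. In Sect. 3 we show that Rousseeuw's theorem holds among all scores, and that within the exponential power family the normal is the boundary case. Sect. 4 treats models that need not be symmetric.

Throughout, $F$ has a strictly positive density $f$, and $f'$ is locally absolutely continuous with $\int|f''|\,dx<\infty$. We put $\bar F=1-F$ and $\Lambda=-f'/f$, and assume $I=\int\Lambda^2dF<\infty$. Then $f$ and $f'$ are integrable and vanish at infinity. The class $\Psi$ consists of the functions $\psi$ of locally bounded variation, identified when equal a.e., such that

(i) $\int\psi^2(f+|f'|)\,dx<\infty$ and $\int(f+|f'|)\,|d\psi|<\infty$;

(ii) $\int\psi\,dF=0$;

(iii) $B(\psi)=\int f\,d\psi=\int\psi\Lambda\,dF>0$.

With $A(\psi)=\int\psi^2dF$, the location M-estimator based on $\psi$ has asymptotic variance $V=A/B^2$ and influence curve $\Omega=\psi/B$. We write $\gamma_\pm=\operatorname{ess\,sup}(\pm\Omega)$.

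Let $f_\varepsilon=(1-\varepsilon)f+\varepsilon h$, where $h$ is a smooth density with compact support. The estimator moves to a value $T_\varepsilon$ with derivative $\int\Omega h\,dx$ at $\varepsilon=0$. Its asymptotic variance becomes
$$\int\psi^2(x) f_\varepsilon(x+T_\varepsilon)\,dx\Big/\Big(\int f_\varepsilon(x+T_\varepsilon)\,d\psi(x)\Big)^2 .$$
Under the usual regularity conditions, the logarithmic derivative of this expression at $\varepsilon=0$ is $\int h\,d\Xi$, with $\Xi$ as follows.

**Definition 1.** The CVC of $\psi\in\Psi$ is the signed measure
$$\Xi=\Big(1+\frac{\psi^2}{A}+C\,\frac{\psi}{B}\Big)dx-\frac2B\,d\psi,\qquad C=\frac1A\int\psi^2f'\,dx-\frac2B\int f'\,d\psi .$$

**Definition 2.** The change-of-variance sensitivity $\kappa^*(\psi)$ is the least $k$ with $\Xi\le k\,dx$, and is infinite if there is none. We call $\psi$ *V-robust* if $\kappa^*<\infty$, and *B-robust* if $\gamma_\pm<\infty$.

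When $f$ is even and $\psi$ is odd, $C=0$ and these are Rousseeuw's definitions. Every V-robust score of his class is bounded, by his Theorem 1, and belongs to $\Psi$.

A scale parameter is treated as the location of $\log|X|$. For scale, therefore, $V$ always means the variance of the *logarithm* of the estimator. Using the variance of the estimator itself would add $2\Omega$ to the CVC; that version is not considered here.

## 2. V-robustness and B-robustness

Positive multiples of $\psi$ define the same estimator. We call $\psi$ *normalized* if $A=B$, in which case $V=1/B$. Let $K$ be the set of pairs $(\varphi,R)$, with $\varphi$ of locally bounded variation and $R$ real, such that
$$m=2\,d\varphi+(R-\varphi^2)\,dx\ge0 .$$
This set is convex. The first lemma is the blow-up argument of Rousseeuw (1981, 1982), which needs no symmetry.

**Lemma 1.** *If $(\varphi,R)\in K$, then $R\ge0$ and $\varphi^2\le R$ a.e.*

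*Proof.* Take $\varphi$ right continuous, and suppose $\varphi(x_0)>R_+^{1/2}$. For $x\ge x_0$ we have
$$\varphi(x)\ge y(x):=\varphi(x_0)+\tfrac12\int_{x_0}^x(\varphi^2-R).$$
As long as $y>R_+^{1/2}$, this gives $2y'\ge y^2-R>0$. Hence $y$ increases and becomes infinite at a finite point, which is impossible. Applying this also to $-\varphi(-x)$ yields $\varphi^2\le R_+$. Finally, $R<0$ would give $\varphi=0$ and $m<0$. ∎

The variation of such a $\varphi$ on unit intervals is uniformly bounded. As $f,f',f''$ are integrable, $\varphi$ satisfies (i). We put
$$G(\varphi)=\int f'\,dm=-\int(2\varphi f''+\varphi^2f')\,dx .$$

**Lemma 2.** *A normalized $\psi\in\Psi$ satisfies $\kappa^*(\psi)\le k$ if and only if $\psi=\varphi+c$, where $c$ is constant, $(\varphi,R)\in K$, and*
$$G(\varphi)=0,\qquad R-c^2\le(k-1)B .$$
*In that case $c=-C/2$. One may take $R=(k-1)B+c^2$, and then $m=B(k\,dx-\Xi)$.*

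*Proof.* For $\varphi=\psi+C/2$, completing the square gives
$$B(k\,dx-\Xi)=2\,d\varphi+\big((k-1)B+C^2/4-\varphi^2\big)dx .$$
For bounded $\psi$ and any $c$, integration by parts gives $G(\psi-c)=-B(C+2c)$. Together with Lemma 1, these identities prove both directions. ∎

From now on we write $r=R^{1/2}$, $a=r-c$ and $b=r+c$. Thus
$$-a\le\psi\le b,\qquad ab=R-c^2,\qquad R-\varphi^2=(b-\psi)(\psi+a),$$
and $a,b>0$ by (ii).

The score of a sample quantile is $s_q=1_{(q,\infty)}-\bar F(q)$. Direct calculation (compare Genton, 1994) gives
$$V(s_q)=v(q):=\frac{F(q)\bar F(q)}{f^2(q)},\qquad \Xi=\big(2+2\Lambda(q)\Omega\big)dx-\frac{2\delta_q}{f(q)} .\tag{2.1}$$

**Theorem 1.** *Every V-robust $\psi\in\Psi$ is B-robust, and*
$$V\le\gamma_+\gamma_-\le(\kappa^*-1)V .\tag{2.2}$$
*Hence $\kappa^*\ge2$. Equality holds exactly for the positive multiples of those $s_q$ with $f'(q)=0$.*

*Proof.* Normalize $\psi$ and apply Lemma 2 with $k=\kappa^*$. Then $\gamma_+\le b/B$ and $\gamma_-\le a/B$, while $ab=(\kappa^*-1)B$. This gives B-robustness and the second inequality. The first is $\int(\gamma_+-\Omega)(\Omega+\gamma_-)\,dF\ge0$, the bound of Bhatia and Davis (2000).

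If $\kappa^*=2$, then $\int(b-\psi)(\psi+a)\,dF=ab-A=0$, so $\psi$ takes only the values $-a$ and $b$. Now $m=2\,d\psi\ge0$ shows that $\psi$ has a single upward jump, say at $q$. The condition $G=0$ says that $f'(q)=0$. The converse follows from (2.1). ∎

For odd scores at symmetric log-concave models, this is the result of Rousseeuw (1982) that the median is most V-robust. In general the mode takes the place of the median. For normal scale, the only estimator with $\kappa^*=2$ is the quantile of $|X|$ of order $2\Phi(1)-1\approx0.683$.

## 3. Optimal V-robustness at Symmetric Models

We call $\psi$ *optimal for $k$* if it minimizes $V$ among all members of $\Psi$ with $\kappa^*\le k$.

In this section $f$ is even and $\Lambda$ is strictly increasing. The Huber scores are $\psi_\beta=\min(\beta,\max(\Lambda,-\beta))$, for $0<\beta<\sup\Lambda$. Their sensitivity
$$\kappa^*(\psi_\beta)=1+\beta^2/A(\psi_\beta)=1+\Big(\int\min(\Lambda^2/\beta^2,1)\,dF\Big)^{-1}$$
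increases continuously and strictly from $2$ to $\bar k=1+(\sup\Lambda)^2/I$. For $k\ge\bar k$ the score $\Lambda$ itself is optimal, by the Cauchy–Schwarz inequality.

**Theorem 2.** *Let $f$ be even and $\Lambda$ strictly increasing, and suppose that*
$$v=F\bar F/f^2\ \text{ is strictly increasing on }[0,\infty).\tag{3.1}$$
*For $2<k<\bar k$, choose $\beta$ with $\kappa^*(\psi_\beta)=k$. Then $\psi_\beta$ and its positive multiples are the only scores optimal for $k$. They are even the only minimizers of $V$ under the weaker condition $\gamma_+\gamma_-\le(k-1)V$.*

*Proof.* By Theorem 1 it suffices to prove the last assertion. Let $X$ have distribution $F$, and put $Y=\Lambda(X)$. The law of $Y$ is continuous and symmetric, and its support is an interval. Define
$$\pi(w)=E(Y-w)_+,\qquad M(w)=E(Y-w)_+\,E(w-Y)_+=\pi(w)\big(w+\pi(w)\big).$$

1\. The function $M$ is even and vanishes for $|w|\ge\sup\Lambda$. At $w=\Lambda(x)$ we have $\pi(w)=f-\Lambda\bar F$ and $w+\pi(w)=f+\Lambda F$. Therefore
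$$M'(\Lambda(x))=f(2F-1)-2\Lambda F\bar F=-f^2v'(x).\tag{3.2}$$
By (3.1), $M$ is positive and strictly decreasing on $[0,\sup\Lambda)$.

2\. Let $\psi$ satisfy the side condition, and rescale it so that $A(\psi)=A(\psi_\beta)$. Then $\operatorname{ess\,sup}\psi\cdot\operatorname{ess\,sup}(-\psi)\le\beta^2$. Hence $-a\le\psi\le b$, where now $a=\beta e^{-s}$ and $b=\beta e^s$ for some real $s$. Replacing $\psi$ by $-\psi(-x)$ if necessary, we take $s\ge0$.

As in Hampel's argument, we consider the distance from $\psi$ to $\Lambda$. For any $\mu$, put $w_1=a-\mu$ and $w_2=b+\mu$. Since $Y$ and $\psi(X)$ have mean zero,
$$E(Y-\psi)^2=E(Y-\mu-\psi)^2-\mu^2\ge E(Y-w_1)_+^2+E(Y-w_2)_+^2-\mu^2 .\tag{3.3}$$
Choose $\mu=\mu(s)$ so that $Y-\mu$, truncated to $[-a,b]$, has mean zero. Equivalently,
$$\mu=\pi(w_1)-\pi(w_2).\tag{3.4}$$
The truncated mean decreases from $b$ to $-a$ as $\mu$ increases. At a zero its derivative is $-P(-a<Y-\mu<b)<0$. So $\mu(s)$ is unique and continuously differentiable, with $\mu(0)=0$.

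Let $d(s)$ be the resulting right side of (3.3). By (3.4), its partial derivative in $\mu$ vanishes, and
$$\tfrac12d'(s)=a\pi(w_1)-b\pi(w_2)=M(w_1)-M(w_2).$$

3\. We show that $d'(s)>0$ for $s>0$. From (3.4),
$$0<b-a=\big(w_2+2\pi(w_2)\big)-\big(w_1+2\pi(w_1)\big)=E|Y-w_2|-E|Y-w_1| .$$
The function $w\mapsto E|Y-w|$ is even and convex, and $w_1+w_2>0$. It follows that $w_2>|w_1|$.

Suppose that $|w_1|\ge\sup\Lambda$. Then $\pi(w_2)=0$, so $a=w_1+\pi(w_1)$ is either zero or at least $\sup\Lambda$. Both are impossible. Hence $|w_1|<\sup\Lambda$, and part 1 gives $M(w_1)>M(w_2)$.

4\. Consequently
$$I-2B(\psi)+A(\psi)\ge d(s)\ge d(0)=I-2B(\psi_\beta)+A(\psi_\beta),$$
so $B(\psi)\le B(\psi_\beta)$ and $V(\psi)\ge V(\psi_\beta)$. Equality requires $s=0$ and equality in (3.3), that is, $\psi=\psi_\beta$. ∎

**Corollary 1.** *If $f$ is even, $\Lambda$ is strictly increasing, and $\Lambda(x)/x$ is nonincreasing on $(0,\infty)$, then (3.1) holds. Thus Theorem 2 applies to the normal, to the logistic, and to $f\propto\exp(-|x|^p)$ with $1<p\le2$.*

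*Proof.* The ratio $f/\bar F$ is increasing, so it is at least $2f(0)$ on $[0,\infty)$. For $x>0$ this gives
$$f-\Lambda\bar F=\int_x^\infty(\Lambda(y)-\Lambda(x))\,dF(y)\le\frac{\Lambda(x)}x\int_x^\infty\bar F(y)\,dy\le\frac{\Lambda(x)\bar F(x)}{2f(0)x}.$$
Also $2F(x)-1<2f(0)x$. By (3.2), $f^2v'=\Lambda\bar F-(f-\Lambda\bar F)(2F-1)>0$. ∎

Log-concavity alone is not enough, and the restriction $p\le2$ is sharp.

**Theorem 3.** *Let $f\propto\exp(-|x|^p)$.*

(a) *For each $p>2$ there is $k_0>2$ such that, for $2<k<k_0$, no odd score is optimal for $k$.*

(b) *Fix $k>2$. Under the condition $\kappa^*\le k$, the least variance among odd scores divided by the least variance in $\Psi$ tends to infinity as $p\to\infty$.*

*Proof.* An odd score has $\gamma_+=\gamma_-$ and $1=\int\Omega\Lambda\,dF\le2f(0)\gamma_+$. If $\kappa^*\le k$, then (2.2) gives
$$(k-1)V\ge\frac1{4f^2(0)} .\tag{3.5}$$

(a) For small $\delta>0$ and $0\le\theta\le1$, let $\psi^\circ=\theta s_{-\delta}+(1-\theta)s_{2\delta}$. Its extreme values are $-u$ and $1-u$, where $u=\theta\bar F(-\delta)+(1-\theta)\bar F(2\delta)$. Moreover
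$$A^\circ=u(1-u)-\theta(1-\theta)\big(F(2\delta)-F(-\delta)\big),\qquad B^\circ=\theta f(-\delta)+(1-\theta)f(2\delta).$$
Put $L=B^\circ/A^\circ$, $\psi=L\psi^\circ$, $c=L(\frac12-u)$ and $R=L^2/4$. Then $\psi$ is normalized, $(\psi-c,R)\in K$, and
$$G(\psi-c)/L=2\theta f'(-\delta)+2(1-\theta)f'(2\delta)+L\theta(1-\theta)\big(f(2\delta)-f(-\delta)\big).$$
After division by $2pf(0)\delta^{p-1}$, the right side equals $\theta-2^{p-1}(1-\theta)+O(\delta)$. The remainder and its $\theta$-derivative are $O(\delta)$ uniformly in $\theta$. So there is a unique zero $\theta(\delta)$, which is continuous in $\delta$ and tends to
$$\theta_0=2^{p-1}/(1+2^{p-1})>2/3 .$$

For this choice, Lemma 2 gives $\kappa^*(\psi)\le k(\delta):=1+u(1-u)/A^\circ$. The function $k(\delta)$ is continuous, exceeds $2$, and tends to $2$. Hence it takes every value in some interval $(2,k_0)$. Finally $u=\frac12+(3\theta_0-2)f(0)\delta+o(\delta)$ and $B^\circ=f(0)+O(\delta^p)$, so
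$$(k(\delta)-1)V(\psi)=\frac{u(1-u)}{(B^\circ)^2}=\frac1{4f^2(0)}-(3\theta_0-2)^2\delta^2+o(\delta^2).$$
By (3.5), $\psi$ has a smaller variance than every odd competitor.

(b) Fix $0<q<1$. As $p\to\infty$, $f\to\frac12$ on $(-1,1)$ and $\Lambda(q)\to0$. By (2.1), $\kappa^*(s_q)\to2$ and $V(s_q)\to1-q^2$. The lower bound for $V$ in (3.5) tends to $1/(k-1)$. Now let $q\to1$. ∎

The strict inequalities in (b) persist when $f$ is multiplied by $\exp(-\varepsilon x^2)$ for small $\varepsilon$ and renormalized. So oddness can be arbitrarily costly even under the assumption $\Lambda'>0$ made in the closing remark of Rousseeuw (1981).

## 4. Optimal V-robustness at General Models

We return to the assumptions of Sect. 1, and use the following multiplier rule (Clarke, 1983, Theorem 6.1.1, for smooth functions and a convex set). Suppose a point maximizes $J$ on a closed convex subset of a Banach space, subject to finitely many conditions $g_i\ge0$ or $g_i=0$, where $J$ and the $g_i$ are continuously differentiable. Then there are numbers $\rho\ge0$ and $\rho_i$, not all zero, such that the derivative of $\rho J+\sum\rho_ig_i$ at that point is nonpositive towards every point of the set. The multiplier of an inequality is nonnegative, and vanishes if the inequality is strict.

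For constants $t,\sigma,\lambda,\mu$ we write
$$N=t\Lambda-\lambda f''/f-\mu,\qquad D=\sigma-\lambda\Lambda .$$

**Theorem 4.** *For every $k\ge2$ an optimal score exists. Let $\psi$ be a normalized one. Put $c=-C/2$, $r^2=(k-1)B+c^2$ and $\varphi=\psi-c$, and let $S$ be the support of $k\,dx-\Xi$.*

(a) *On each interval outside $S$, either $\varphi$ is the constant $r$ or $-r$, or $\varphi=-r\tanh(r(x-\xi)/2)$ for some $\xi$.*

(b) *There are constants with $(t,\sigma,\lambda)\ne0$ such that $D\varphi=N$ a.e. on $S$.*

(c) *$\kappa^*(\psi)=k$, unless $\psi$ is a multiple of $\Lambda$.*

Arcs of the form (a) appear in Collins (1976) and in Hampel, Rousseeuw and Ronchetti (1981). For Huber's minimax problem without log-concavity, see Collins and Wiens (1985). The terms containing $\lambda$ come from the new term of the CVC.

*Proof.* 1. By Lemma 2 we must maximize $B=\int\varphi\Lambda\,dF$ over $(\varphi,R)\in K$, subject to
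$$B-\int\varphi^2dF+c^2=0,\qquad G(\varphi)=0,\qquad (k-1)B-R+c^2\ge0,\tag{4.1}$$
where $c=-\int\varphi\,dF$. The supremum is at most $I$. It is positive, because the quantile at a mode is admissible.

Along a maximizing sequence, $a_nb_n\le(k-1)I$. If $b_n\to\infty$ along a subsequence, then $a_n\to0$ and $\int|\psi_n|\,dF\le2a_n\to0$. Since $A(\psi_n)\le I$, the $\psi_n$ then tend weakly to zero in $L^2(F)$. This gives $B(\psi_n)\to0$, a contradiction. Thus $b_n$ is bounded, and likewise $a_n$.

The functions $\varphi_n+R_nx/2$ are nondecreasing. By Helly's theorem, a subsequence of $(\varphi_n,R_n)$ converges boundedly a.e. Membership of $K$, the value of $B$ and the conditions (4.1) all pass to the limit. This proves existence. Part (a) follows by solving $m=0$.

2\. The set $K$ is closed and convex in $L^\infty\times\mathbb R$. Let $\rho$ be the multiplier of $B$, and let $\sigma,\lambda,\tau$ be those of (4.1), in that order. Put
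$$2t=\rho+\sigma+\tau(k-1),\qquad\mu=(\sigma+\tau)c .\tag{4.2}$$
If $\sigma=\lambda=0$, then $t>0$. The multiplier rule reads
$$2\int(N-D\varphi)(\tilde\varphi-\varphi)\,dF\le\tau(\tilde R-R)\qquad\text{for all }(\tilde\varphi,\tilde R)\in K .\tag{4.3}$$
We also record that
$$\int(N-D\varphi)\,dF=\lambda B-\tau c .\tag{4.4}$$

3\. Take $\varphi$ right continuous and write $\varphi=r\tanh(\eta-rx/2)$, where $\eta$ has values in $[-\infty,\infty]$. Constant $\eta$ gives the solutions $y$ of $2y'=y^2-r^2$. For any such $y$, the condition $m\ge0$ implies that $(\varphi-y)\exp(-\frac12\int(\varphi+y))$ is nondecreasing. Hence $\eta$ is nondecreasing. Conversely, every nondecreasing $\eta$ gives a member of $K$, as is seen by smoothing.

Let $\chi\in C_c^\infty(\mathbb R)$. We may replace $\eta$ by $\eta+\varepsilon\chi(\eta)$ for small $\varepsilon$ of either sign, so (4.3) gives
$$\int\chi(\eta)(r^2-\varphi^2)(N-D\varphi)\,dF=0 .$$
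Thus $\eta$ maps the finite signed measure $(r^2-\varphi^2)(N-D\varphi)\,dF$ to the zero measure.

Remove from $S$ the countably many endpoints of its complementary intervals. At each remaining point, $\eta$ has a finite value which it takes nowhere else. The signed measure therefore vanishes on all Borel subsets of the remaining set, and $|\varphi|<r$ there. This proves (b).

4\. If $\kappa^*(\psi)<k$, apply part 2 with $R=(\kappa^*-1)B+c^2$. Then $\tau=0$. For any $\chi\in C_c^\infty(\mathbb R)$, the pair $(\varphi+\chi,\tilde R)$ lies in $K$ when $\tilde R$ is large. So (4.3) gives $N=D\varphi$ a.e., and (4.4) gives $\lambda=0$. Hence $\sigma\varphi=t\Lambda-\mu$ with $(t,\sigma)\neq0$, which proves (c). ∎

The shape can be determined completely for nondecreasing scores when
$$\Lambda'=\alpha_0+\alpha_1\Lambda-\alpha_2\Lambda^2>0\ \text{ on }\mathbb R,\qquad\alpha_2\ge0 .\tag{4.5}$$
Here $\alpha_0>0$, since $\Lambda$ vanishes at the mode. Normal scale has $\Lambda'=2(1+\Lambda)$. Student scale with $n$ degrees of freedom has $\Lambda'=2(1+\Lambda)(n-\Lambda)/(n+1)$. The gamma, Weibull and Laplace scale models also satisfy (4.5). As $f''/f=\Lambda^2-\Lambda'$, the function $N$ is now a polynomial in $\Lambda$ of degree at most two.

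**Theorem 5.** *Assume (4.5). Let $k>2$ be such that $\Lambda$ does not satisfy $\kappa^*\le k$. Among the nondecreasing $\psi\in\Psi$ with $\kappa^*\le k$, the variance attains a minimum. Every normalized minimizer has $\kappa^*=k$, is continuous, and equals $\varphi+c$, where*
$$\varphi=\begin{cases}-r,&x\le x_0,\\[2pt] \dfrac ND=\dfrac{t\Lambda-\lambda(\Lambda^2-\Lambda')-\mu}{1-\lambda\Lambda},&x_0<x<x_1,\\[6pt] r,&x\ge x_1 .\end{cases}\tag{4.6}$$
*Here $-\infty\le x_0<x_1\le\infty$, and $D>0$ on $(x_0,x_1)$. The five constants $c,r,t,\lambda,\mu$ satisfy*
$$\int\psi\,dF=0,\qquad A=B,\qquad G(\varphi)=0,\qquad r^2-c^2=(k-1)B,$$
$$\int|\psi|\,(N-D\varphi)\,dF=\lambda rB .\tag{4.7}$$

*Proof.* 1. We first enlarge the problem. Consider triples $(\varphi,z,R)$, with $\varphi$ nondecreasing and $z$ a measurable function such that $\varphi^2\le z\le R$. Maximize $B$ over these triples, subject to
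$$B-\int z\,dF+c^2\ge0,\qquad-\int(2\varphi f''+zf')\,dx=0,\qquad(k-1)B-R+c^2\ge0,\tag{4.8}$$
where again $c=-\int\varphi\,dF$. A maximizer exists as in Theorem 4, using in addition a weak\* limit of the $z_n$.

By Lemma 2, each normalized competitor gives a feasible triple with $z=\varphi^2$ and $R=(\kappa^*-1)B+c^2$. It therefore suffices to prove that every maximizer has $z=\varphi^2$, has equality throughout (4.8), and satisfies (4.6) and (4.7).

The multipliers now have $\rho,\sigma,\tau\ge0$. Reflection of the real line preserves the form of (4.5) and changes the sign of $\lambda$, so we may assume $\lambda\ge0$. With the notation (4.2), our triple maximizes
$$\int(2N\tilde\varphi-D\tilde z)\,dF-\tau\tilde R$$
over all triples. Hence $z=\varphi^2$ where $D>0$, and $z=R$ where $D<0$. Let $D_\pm$ be the positive and negative parts of $D$, and put $\tau'=\tau-\int D_-\,dF$. Then $(\varphi,r)$ maximizes
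$$\int(2N\tilde\varphi-D_+\tilde\varphi^2)\,dF-\tau'\tilde r^2\tag{4.9}$$
over the cone of nondecreasing $\tilde\varphi$ with $|\tilde\varphi|\le\tilde r$.

If $\tau>0$, we cannot have $\varphi^2\equiv R$. Indeed, (4.8) would then give $(k-1)B=R-c^2\le B$.

2\. Put $P=N-D_+\varphi$ and $U(\xi)=\int_\xi^\infty P\,dF$. Write
$$\varphi(x)=r\int\operatorname{sign}(x-\xi)\,\nu(d\xi),$$
where $\nu$ is a probability measure on $[-\infty,\infty]$. The first order condition for (4.9) says that $\int P\tilde\varphi\,dF\le\tau'r\tilde r$ on the cone, with equality at $(\varphi,r)$. Thus $2U(\xi)-U(-\infty)\le\tau'r$ for all $\xi$, with equality on $\operatorname{supp}\nu$. In particular $U$ attains its maximum $\omega$ at every point of $\operatorname{supp}\nu$.

By (4.4), $U(-\infty)=\Delta-\tau'c$, where
$$\Delta=\lambda B-\int D_-\psi\,dF=\int\psi\min(\lambda\Lambda,\sigma)\,dF .$$
It follows that
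$$2\omega=\Delta+\tau'a,\qquad0\le2\big(\omega-U(-\infty)\big)=\tau'b-\Delta,\qquad\omega\ge r\Delta/b .\tag{4.10}$$

3\. Suppose $\lambda=0$. Then $t>0$ and $D=\sigma$. If $\tau=0$, then (4.9) is unbounded unless $\sigma>0$, and for $\sigma>0$ it can be maximal only at $\varphi=N/\sigma$. In that case $\Lambda$ would satisfy $\kappa^*\le k$, which is excluded. So $\tau>0$.

Now $\sigma=0$ would give $\varphi=r\operatorname{sign}N$, contradicting the end of part 1. Hence $\sigma>0$ and $z=\varphi^2$, and $\varphi$ is $N/\sigma$ truncated at $\pm r$. Equality holds in (4.8), since $\sigma,\tau>0$.

4\. Suppose $\lambda>0$. Then $\Delta$ is the covariance of two nonconstant nondecreasing functions, so $\Delta>0$. By (4.10), $\tau\ge\tau'>0$ and $\omega>0=U(\infty)$. Hence $x_1=\max\operatorname{supp}\nu$ is finite, and $\psi=b$ to its right. We claim that $D(x_1)>0$.

Assume the contrary, and rescale the multipliers so that $\lambda=1$. Put $d=\Lambda(x_1)-\sigma\ge0$ and $y=\Lambda-\Lambda(x_1)$, so that $D=-(y+d)$. The function $P$ is continuous at $x_1$, where $U$ is maximal, and $P=N$ on $[x_1,\infty)$. Therefore $N(x_1)=0$, and
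$$N=sy-(1+\alpha_2)y^2$$
for some $s$. As $\omega>0$, we have $s>0$. At the mode $y\le0$, so $N=\alpha_0-\mu\le0$ there. By (4.2), $c>0$, and hence $b>r$.

*Suppose first that $s+2d<r$.* Where $D<0$ we have $z=R$, and so
$$z-\varphi^2+\psi^2=(b-\psi)(\psi+a)+\psi^2\ge b\psi_+ .$$
The first condition in (4.8) now gives $B\ge b\int_{D<0}\psi_+\,dF$. Since $d<b$,
$$\Delta\ge\int_{D<0}(b-y-d)\,\psi_+\,dF\ge b\int_{y>0}(b-y-d)\,dF .$$
By (4.10) it follows that $\int_{y>0}\big(N-r(b-y-d)\big)dF\ge0$. But this integrand is at most
$$(s+r)y-y^2+rd-r^2\le\frac{(s+r)^2}4+\frac{r(r-s)}2-r^2=\frac{s^2-r^2}4<0,$$
a contradiction.

*Suppose next that $s+2d\ge r$.* For $x<x_1$ put $\ell=-y>0$. Using $2d(\ell-d)\le\ell^2/2$, we obtain
$$P\le-s\ell-\ell^2+r(\ell-d)_+\le-\ell^2/2 .$$
So $U$ is strictly increasing up to $x_1$, and $\nu$ is concentrated at $x_1$. Then $\varphi^2\equiv R$, contradicting part 1. This proves the claim.

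5\. Still with $\lambda>0$, we now have $D>0$ on $(-\infty,x_1]$ and $\varphi^2=R$ beyond $x_1$. Thus $z=\varphi^2$ everywhere. The nonzero measure $m$ is carried by $(-\infty,x_1]$, and $\int f'\,dm=0$. Hence $\Lambda(x_1)\ge0$ and $\sigma>0$, so equality holds in (4.8).

At a finite point $\xi$ of $\operatorname{supp}\nu$, maximality of $U$ gives $P(\xi-)\le0\le P(\xi+)$. This means $\varphi(\xi+)\le N(\xi)/D(\xi)\le\varphi(\xi-)$. So $\varphi$ is continuous, and equals $N/D$ at these points.

Suppose that $\xi_1<\xi_2$ lie in $\operatorname{supp}\nu$, with no point of the support between them. On $(\xi_1,\xi_2)$ the function $P$ is a strictly concave quadratic in $\Lambda$, which vanishes at $\xi_2$. Since $U(\xi_1)=U(\xi_2)$, it is positive somewhere in this interval. By concavity it is then positive immediately to the left of $\xi_2$, contradicting $U(\xi_2)=\omega$. Hence $\operatorname{supp}\nu=[x_0,x_1]$, and $x_0<x_1$ by continuity.

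6\. In both cases, dividing the multipliers by $\sigma$ gives (4.6). The function $N-D\varphi$ vanishes on $(x_0,x_1)$. Its integral with respect to $F$ is $U(-\infty)-\omega$ to the left of $x_0$, and $\omega+r\int D_-\,dF$ to the right of $x_1$. By (4.10), the left side of (4.7) equals
$$r\Delta+rb\int D_-\,dF=\lambda rB .$$
This completes the proof. ∎

Conversely, consider a nondecreasing function (4.6) with $|\varphi|\le r$ and $B>0$ that satisfies the first four equations. It is admissible by Lemma 2. The problem thus reduces to five equations in five constants, among whose admissible roots one takes those with the largest $B$.

For normal scale, the truncations of the likelihood score $x^2-1$ include Huber's scale estimators and the optimal B-robust ones. None of them solves the present problem.

**Corollary 2.** *Consider the normal scale model and scores that are nondecreasing in $|x|$. For every $k>2$, each minimizer of $V$ under $\kappa^*\le k$ is continuous. Up to a positive factor, it equals*
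$$x^2+c_1+\frac{c_2}{c_3-x^2},\qquad c_2>0,$$
*on an interval of values of $|x|$, and it is constant on either side of that interval. In particular, no centred truncation of $x^2$ is optimal for any $k>2$.*

*Proof.* In the original variable $\Lambda=x^2-1$, which is unbounded, so Theorem 5 applies. Since $\psi$ is nondecreasing and $\int\psi(\psi-\Lambda)\,dF=A-B=0$, the nonconstant function $\psi-\Lambda$ cannot be nonincreasing. If $\lambda\ne0$, division in (4.6) gives the stated form, and this observation gives $c_2>0$.

It remains to exclude $\lambda=0$. In that case the same observation gives $t>1$. The point $x_1$ is finite, and by (4.7) so is $x_0$. Put $w_i=\Lambda(x_i)$. Let $\pi$ and $M$ be defined as in the proof of Theorem 2, and put $\bar\pi(w)=w+\pi(w)$. From $\int\psi\,dF=0$ we get
$$a=t\big(\pi(w_0)-\pi(w_1)\big),\qquad b=t\big(\bar\pi(w_1)-\bar\pi(w_0)\big).$$
Equation (4.7) says that $b\pi(w_1)=a\bar\pi(w_0)$, that is, $M(w_0)=M(w_1)$.

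As a function of $w=\Lambda$, the density $f$ is proportional to $g(w)=(1+w)^{1/2}e^{-w/2}$. Since $X^2$ has the $\chi_1^2$ distribution, $M(w)/g^2(w)$ is proportional to
$$\int_0^\infty y\Big(1+\frac y{1+w}\Big)^{-1/2}e^{-y/2}\,dy\cdot\int_0^1u(1-u)^{-1/2}e^{(1+w)u/2}\,du .$$
Both factors increase strictly with $w$. Hence $g(w_0)>g(w_1)$.

Let $\bar w=(w_0+w_1)/2$. The function $j(u)=\log g(\bar w+u)-\log g(\bar w-u)$ is convex for $u\ge0$. It vanishes at $0$ and is negative at $(w_1-w_0)/2$, so it is negative in between. This gives $\int_{w_0}^{w_1}(w-\bar w)g(w)\,dw<0$. It also gives $j'(0)\le0$, that is, $\bar w\ge0$.

Finally, $G(\varphi)=2\int(\varphi-\Lambda)f\,d\varphi$ is a positive multiple of
$$\int_{w_0}^{w_1}\big((t-1)(w-\bar w)-\bar w\big)g(w)\,dw<0 .$$
This contradicts $G(\varphi)=0$. ∎

*Remark.* Theorems 1–4 allow all scores in $\Psi$, whereas the explicit form in Theorem 5 is proved only for nondecreasing scores. We have not settled whether a nonmonotone score can do better there, nor whether the minimizer is unique. The last assertion of Corollary 2 does not depend on these questions, because the truncations are already beaten by nondecreasing scores.
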